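# $\ell_1$-regression with Heavy-tailed Outputs and Arbitrary Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression under the absolute loss when the data may be heavy-tailed. Zhang and Zhou (2018) proved an $O(\sqrt{d\log n/n})$ excess risk for $n$ samples in dimension $d$, assuming a bounded domain, a square-integrable input, and a bound on the $\ell_2$-risk of every linear function in the domain. We remove all three conditions and the logarithm. Our method minimizes a convex surrogate loss over the best blocks of the sample, and then truncates the *prediction*. For any input distribution and any domain, its excess risk is $O(\sigma((d+\log(1/\delta))/n)^{1-1/p})$ with probability $1-2\delta$, where $1<p\le2$ and $\sigma$ bounds the $L_p$-norm of either the output or the optimal prediction. The same theorem yields covering-number and dimension-free bounds in Hilbert spaces. We also determine the minimax excess risk, up to absolute constants, for every integrable law of the magnitude of the output, and show that no method returning a linear function has these guarantees.

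## 1 Introduction

Regression with the absolute loss is the standard way to fit a conditional median, and is often chosen because the data have heavy tails. Let $(x_1,y_1),\ldots,(x_n,y_n)$ be independent copies of a pair $(x,y)\sim\mathbb P$, where $x$ lies in a separable Hilbert space $\mathcal H$ and $y\in\mathbb R$. We measure a predictor $f$ by
$$R(f)=\mathrm E\big[|y-f(x)|-|y|\big],$$
and write $R(w)$ when $f(x)=x^\top w$. Subtracting $|y|$ leaves excess risks unchanged and permits outputs without a mean. The aim is to predict nearly as well as the best $w$ in a domain $\mathcal W\subseteq\mathcal H$.

Zhang and Zhou (2018) obtained a high-probability guarantee that allows both $x$ and $y$ to be heavy-tailed. Let $N(\mathcal W,\varepsilon)$ be the covering number, $R_{\ell_2}(w)=\mathrm E(y-x^\top w)^2$, and $S=\sup_{w\in\mathcal W}R_{\ell_2}(w)$. With probability $1-2\delta$, their estimator has excess risk at most
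$$2\varepsilon\mathrm E\|x\|+\alpha\varepsilon^2\mathrm E\|x\|^2+\frac{3\alpha}{2}S+\frac1{n\alpha}\log\frac{N(\mathcal W,\varepsilon)}{\delta^2},\tag{1}$$
where $\alpha>0$ is a parameter. The quantity $S$ is determined by the *worst* function in the domain. It is infinite for $\mathcal W=\mathbb R^d$, and rare large inputs can inflate it even when the output is small. The later results reviewed in Section 2 refine the complexity term, but still depend on a moment of the input or on a moment taken over the whole domain.

We show that this dependence is the price of returning a linear function, and that a suitable truncation of the prediction removes it. Our contributions are the following.

- We prove a bound of the form (1) in which $S$ is replaced by $\mathrm E\min(|y|,|x^\top w_*|)^2$, or by a moment of lower order, where $w_*$ is the single vector we compete with. The domain need not be convex or bounded.
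- In $\mathbb R^d$, the bound has no logarithmic factor and needs no assumption on the input. With a data-driven parameter, it is minimax optimal for every integrable law of $|y|$ simultaneously.
- We show that every method returning a linear function suffers excess risk $\Omega(\sqrt{S/n})$ on instances where ours achieves $O(1/\sqrt n)$.

A version of the main theorem holds for all Lipschitz losses (Remark 6).

## 2 Related Work

We review three lines of work, and then indicate where our tools come from.

### 2.1 Truncation based Approaches

The mean estimator of Catoni (2012) was carried over to least squares by Audibert and Catoni (2011), to general losses by Brownlees et al. (2015), and to $\ell_1$-regression with unbounded inputs by Zhang and Zhou (2018). Chen et al. (2021) and Xu et al. (2023) extend (1) to moments of order $p\in(1,2)$, again through a covering of the domain and moment conditions on the input.

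For a convex domain of radius $B$, stochastic optimization also applies. Suppose $\mathrm E\|x\|^p\le M^p$ and $\mathrm E|x^\top u|^p\le M_0^p$ for all unit vectors $u$. Improving on Liu (2026), H. Zhang et al. (2026) obtain a bound whose statistical term is
$$BM_0\left(\frac{M^2/M_0^2+\log(1/\delta)}{n}\right)^{1-1/p},\tag{2}$$
which is optimal in their oracle model.

### 2.2 Median-of-means and Trimming Approaches

Median-of-means and trimmed-mean methods give bounds in terms of Rademacher complexity (Lecué et al., 2020; Minsker, 2025; Oliveira and Resende, 2023). For example, Theorem 3.1 of the last paper, applied to the absolute loss, bounds the excess risk by a constant times the Rademacher complexity of $\mathcal W$ plus $\sup_{w\in\mathcal W}\|x^\top w\|_{L_p}(\log(1/\delta)/n)^{1-1/p}$.

Other refinements use additional information, and are not comparable with our results. Chinot et al. (2020) obtain fast rates under a Bernstein condition. Bartl and Mendelson (2025) obtain Gaussian complexities given approximate knowledge of the $L_2$ distances. For bounded losses, variance regularization gives a leading term that involves only the variance at the optimum (Duchi and Namkoong, 2019).

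### 2.3 Distribution-free Approaches

If the output is bounded, clipping predictions to its range reduces the problem to classical VC theory. For heavy-tailed outputs and arbitrary inputs, the closest work is Mourtada et al. (2021), on the squared loss. They prove an $O((d\log(n/d)+\log(1/\delta))/n)$ excess risk for a non-linear predictor when $\mathrm E[y^2\mid x]$ is uniformly bounded, and show that this conditional assumption is necessary. That linear predictors fail in their setting follows from Shamir (2015). The absolute loss behaves differently: an unconditional moment suffices, but the loss has no curvature to exploit.

Our analysis borrows negative offset terms (Liang et al., 2015), peeling (Bartlett et al., 2005), leave-one-out bounds on leverage scores (see Mourtada et al., 2021), and the forward and backward martingale argument of Aden-Ali et al. (2023). Keeping the best part of the sample goes back to least trimmed squares (Rousseeuw, 1984).

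## 3 Our Results

We describe the method, state its guarantee, and then examine optimality. Throughout, $C$ denotes an absolute constant that may change from line to line.

### 3.1 Our Formulation

Define the Huber function and a truncation function by
$$h(z)=\begin{cases}z^2,&|z|\le1,\\2|z|-1,&|z|>1,\end{cases}\qquad\psi(z)=z-\tfrac12\operatorname{sign}(z)\,h(z).$$
The function $\psi$ is odd, non-decreasing and $1$-Lipschitz, with $|\psi(z)|\le\min(|z|,1/2)$. For $\alpha>0$, put $h_\alpha(z)=h(\alpha z)/\alpha$ and $\psi_\alpha(z)=\psi(\alpha z)/\alpha$. Our surrogate loss is
$$L_\alpha(y,z)=|y-z|-|y|+h_\alpha\big(\operatorname{med}(0,y,z)\big),$$
where $\operatorname{med}$ is the median of three numbers.

Fix $0<\delta<1/2$, let $k=\lceil4\log(1/\delta)\rceil$, and suppose $n\ge26k$. Form $26k$ disjoint blocks of $\lfloor n/(26k)\rfloor$ indices each, and let $\mathcal I$ be the family of all unions of $k$ blocks. Let $(\widehat I,\widehat w)$ solve
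$$\min_{I\in\mathcal I}\ \inf_{w\in\mathcal W}\ \sum_{i\in I}L_\alpha(y_i,x_i^\top w)\tag{3}$$
to within $1/\alpha$. We predict with
$$\widehat f(x)=\psi_\alpha(x^\top\widehat w).$$

The loss is bounded below (Lemma 1) and convex in $z$. Indeed, for $y\ge0$ its slope is $-1$ for $z<0$, then $-1+2\alpha z$ up to $\min(y,1/\alpha)$, and $1$ afterwards; the case $y<0$ is symmetric. For convex $\mathcal W$, problem (3) therefore consists of $\binom{26k}{k}$ convex programs, a number polynomial in $1/\delta$.

### 3.2 Theoretical Guarantees

Fix any $w_*\in\mathcal W$, for instance a minimizer of the risk. We need one assumption.

**Assumption 1.** The variable $\zeta=\min(|y|,|x^\top w_*|)$ has a finite mean.

**Remark 1.** The assumption holds if either the output or the prediction of $w_*$ is integrable. Since $|y-z|-|y|\ge-\min(|y|,|z|)$, it makes $R(w_*)\in(-\infty,\infty]$ well defined.

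We next define the quantity that replaces the covering number. For nonempty $\mathcal V\subseteq\mathcal H$ and measurable $\mathcal A\subseteq\mathcal H$, let
$$\mathfrak R_n(\mathcal V,\mathcal A)=\mathrm E_x\,\mathrm E_\epsilon\sup_{w\in\mathcal V}\sum_{i=1}^n\epsilon_i\mathbf 1_{\mathcal A}(x_i)\,x_i^\top w,$$
where the $\epsilon_i$ are independent random signs. This quantity is nonnegative, non-decreasing in $n$, and invariant under translations of $\mathcal V$. With $\dim$ denoting affine dimension, set
$$c_\alpha(\mathcal V)=\min\Big\{\dim\mathcal V,\ \inf_{\mathcal A}\big[\alpha\,\mathfrak R_n(\mathcal V,\mathcal A)+n\,\mathbb P(x\notin\mathcal A)\big]\Big\},$$
$$\Gamma_\alpha(\mathcal W)=\inf\Big\{\log N+\max_{j\le N}c_\alpha(\mathcal V_j):\ \mathcal W\subseteq\mathcal V_1\cup\cdots\cup\mathcal V_N\Big\}.$$
The cover and the sets $\mathcal A$ appear only in the analysis.

**Theorem 1.** *Under Assumption 1, for any $\alpha>0$, with probability at least $1-2\delta$,*
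$$R(\widehat f)-R(w_*)\le\mathrm E\,h_\alpha(\zeta)+C\,\frac{\Gamma_\alpha(\mathcal W)+\log(1/\delta)}{n\alpha}.$$
*Moreover, $R(\widehat w)\le R(\widehat f)+\frac12\sup_{w\in\mathcal W}\mathrm E\,h_\alpha(x^\top w)$ whenever this supremum is finite.*

Specific covers give explicit rates.

**Corollary 2.** *Let $1<p\le2$, $\sigma>0$ and $\mathrm E\zeta^p\le\sigma^p$. With $D$ as specified below, set*
$$\eta=\frac{D+\log(1/\delta)}n,\qquad\alpha=\frac{\eta^{1/p}}\sigma.$$
*With probability at least $1-2\delta$, the excess risk $R(\widehat f)-R(w_*)$ is at most*

1. *$C\sigma\eta^{1-1/p}$, if $\mathcal W\subseteq\mathbb R^d$ and $D=d$;*
2. *$C\sigma\eta^{1-1/p}+C\varepsilon\min\{\mathrm E\|x\|,\sqrt{\mathrm E\|x\|^2/n}\}$, if $D=\log N(\mathcal W,\varepsilon)$;*
3. *$C\sigma\eta^{1-1/p}$, if $\|w\|\le B$ on $\mathcal W$, $\mathrm E\|x\|^p\le M^p$ and $D=B^2M^2/\sigma^2$.*

*If in addition $\sigma\ge\sup_{w\in\mathcal W}\|x^\top w\|_{L_p}$, the same bounds hold for $R(\widehat w)-R(w_*)$.*

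**Remark 2.** To compare with (1), take any $w_0\in\mathcal W$, run the method with outputs $y-x^\top w_0$ and domain $\mathcal W-w_0$, and add $x^\top w_0$ to the prediction.

- With $p=2$ and $\sigma^2=4S$, parts 1 and 2 recover the tuned bounds of Zhang and Zhou (2018) for a *linear* predictor, up to a constant. They also remove the factor $\log n$ and reduce the discretization term.
- For $\widehat f$, we may take $\sigma^2=R_{\ell_2}(w_0)$. The supremum over the domain is thus replaced by the risk at one point of our choice.

**Remark 3.** With $\sigma=BM_0$, part 3 gives (2), even for non-convex domains. The bound is non-decreasing in $\sigma$, and $\|\zeta\|_{L_p}\le BM_0$ always holds, with a ratio that can be arbitrarily small. Similarly, the trivial cover in Theorem 1 gives the Rademacher bound of Section 2.2 with $\|\zeta\|_{L_p}$ in place of $\sup_w\|x^\top w\|_{L_p}$.

### 3.3 Adaptivity and Optimality

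Let $\mathcal W=\mathbb R^d$ and $\eta=(d+\log(1/\delta))/n$. If $|y|$ has law $\nu$ with finite mean, define
$$\kappa_\nu(u)=\inf_{T>0}\big\{\mathrm E\,h_{1/T}(y)+uT\big\},\qquad u>0.$$
We choose $\alpha$ from $n$ further outputs, using a rule familiar from tuning-free Huber estimation (Wang et al., 2021):
$$\widehat T=\inf\Big\{T>0:\sum_{i=n+1}^{2n}\min(y_i^2/T^2,1)\le3n\eta\Big\}.$$
We run (3) with $\alpha=1/\widehat T$, and set $\widehat f=0$ if $\widehat T=0$.

**Theorem 3.** *Let $\nu$ be any law on $[0,\infty)$ with finite mean, and let $\delta\le1/16$.*

*(a) For every $\mathbb P$ with $|y|\sim\nu$, the above predictor satisfies $R(\widehat f)-\inf_wR(w)\le C\kappa_\nu(\eta)$ with probability at least $1-4\delta$.*

*(b) For every method using $n$ samples, even one that knows $\nu$, there is a $\mathbb P$ with $|y|\sim\nu$ under which its excess risk is at least $\kappa_\nu(\eta)/256$ with probability at least $\delta$.*

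**Remark 4.** Suppose $\eta\le1$, and $|y|$ equals $\sigma\eta^{-1/p}$ with probability $\eta$ and zero otherwise. Then $\kappa_\nu(\eta)=2\sigma\eta^{1-1/p}$. Hence part 1 of Corollary 2 is optimal in $\sigma$, $d$, $n$ and $\delta$.

Our last result shows that the factor $S$ in (1) cannot be removed for linear predictors.

**Theorem 4.** *Let $d=1$, $\mathcal W=[0,1]$ and $1\le S_0\le n$. For every method returning a coefficient $\widehat w\in\mathbb R$, there is a $\mathbb P$ with $y\in\{0,1\}$ and $S\le2S_0$ such that, with probability at least $1/9$,*
$$R(\widehat w)-\min_{w\in\mathcal W}R(w)\ge\frac18\sqrt{S_0/n}.$$
*This remains true if the prediction $x\widehat w$ is clipped to $[-T,T]$ for any $T\ge2S_0$.*

**Remark 5.** On these instances, Corollary 2 gives $O(\sqrt{\log(1/\delta)/n})$ for every $S_0$. The shape of $\psi$ also matters. For fixed $\delta$ we truncate at a level of order $\sqrt n$, and by Theorem 4 plain clipping at that level incurs $\Omega(n^{-1/4})$.

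## 4 Analysis

We write $\mathbb Pg$ for the mean of $g$ on a fresh pair. The processes below are continuous in $w$, so their suprema can be taken over countable sets. We often use
$$e^a\le1+2a,\qquad e^{-a}\le1-a/2\qquad(0\le a\le1).\tag{4}$$
By (4) and Markov's inequality, a sum $X$ of independent $[0,1]$-valued variables satisfies
$$\Pr\{X>2\mathrm EX+t\}\le e^{-t},\qquad\Pr\{X<\mathrm EX/2-t\}\le e^{-t}.\tag{5}$$

### 4.1 Proof of Theorem 1

Replacing $(x,y)$ by $(\alpha x,\alpha y)$, we may assume $\alpha=1$. We do so through Section 4.6 and drop the subscript. Define
$$g_w(x,y)=|y-\psi(x^\top w)|-|y|.$$
Then $R(\widehat f)=\mathbb Pg_{\widehat w}$, $|g_w|\le1/2$ and $g_w^2\le h(x^\top w)$. Every $I\in\mathcal I$ has the same size $m\ge\max(3,n/52)$.

The first lemma shows that truncating the prediction gains a Huber term. This gain substitutes for the curvature that the absolute loss lacks.

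**Lemma 1.** *For all $y,z\in\mathbb R$, we have $L(y,z)\ge-1/4$ and*
$$|y-\psi(z)|-|y|+\tfrac12h(z)\ \le\ L(y,z)\ \le\ |y-z|-|y|+h\big(\min(|y|,|z|)\big).$$

The loss of $w_*$ may have infinite variance. The second lemma shows that selecting blocks makes this irrelevant.

**Lemma 2.** *Let $\Lambda=\mathrm EL(y,x^\top w_*)$. If $\Lambda\le1/2$, then with probability at least $1-\delta$,*
$$\min_{I\in\mathcal I}\sum_{i\in I}L(y_i,x_i^\top w_*)\le m\Lambda+k.$$

The third lemma shows that the gain in Lemma 1 absorbs the deviations. For an index set $I$, put
$$\Delta_I(w)=\sum_{i\in I}\big(\mathbb Pg_w-g_w(x_i,y_i)\big),\qquad H_I(w)=\sum_{i\in I}h(x_i^\top w).$$

**Lemma 3.** *Fix $\mathcal V\subseteq\mathcal H$, $t\ge1$, and $I$ with $2\le|I|\le n$. With probability at least $1-6e^{-t}$,*
$$\Delta_I(w)\le\tfrac12H_I(w)+C\big(c(\mathcal V)+t\big)\quad\text{for all }w\in\mathcal V.$$

By Lemma 1, $\Lambda\le R(w_*)+\mathrm Eh(\zeta)$. If $\Lambda>1/2$, the first claim of the theorem follows from $R(\widehat f)\le1/2$.

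Otherwise, choose a cover with $\log N+\max_jc(\mathcal V_j)\le\Gamma(\mathcal W)+1$. Apply Lemma 3 to every pair $(\mathcal V_j,I)$ with $t=\log(6N|\mathcal I|/\delta)$, noting that $\log|\mathcal I|\le26k\le C\log(1/\delta)$. With probability at least $1-\delta$,
$$\begin{aligned}mR(\widehat f)&\le\sum_{i\in\widehat I}\Big[g_{\widehat w}(x_i,y_i)+\tfrac12h(x_i^\top\widehat w)\Big]+C\big(\Gamma(\mathcal W)+\log(1/\delta)\big)\\&\le\sum_{i\in\widehat I}L(y_i,x_i^\top\widehat w)+C\big(\Gamma(\mathcal W)+\log(1/\delta)\big),\end{aligned}$$
where the second step is Lemma 1. On the event of Lemma 2, the last sum is at most $m\Lambda+k+1$. Dividing by $m$ proves the first claim. The second follows from $|z-\psi(z)|=h(z)/2$. ∎

### 4.2 Proof of Lemma 1

The upper bound holds because $|\operatorname{med}(0,y,z)|\le\min(|y|,|z|)$.

Let $a=|z|$, $b=|\psi(z)|=a-h(a)/2$, and $\mu=\min(|\operatorname{med}(0,y,z)|,1)$. The identity $|y-z|-|y|=|z|-2|\operatorname{med}(0,y,z)|$ gives
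$$L(y,z)=a-2\mu+\mu^2,\qquad|y-\psi(z)|-|y|=b-2\min(\mu,b).$$
The first expression decreases in $\mu$ on $[0,\min(a,1)]$. Therefore $L(y,z)\ge h(a)-a\ge-1/4$.

The left side of the claimed inequality equals $a-2\mu$ if $\mu\le b$, and $h(a)-a$ if $\mu>b$. In both cases it is at most $L(y,z)$. ∎

### 4.3 Proof of Lemma 2

We use the following inequality.

**Theorem 5** (Feige, 2006). *If $X_1,\ldots,X_r$ are independent and nonnegative with $\mathrm EX_i\le1$, then $\Pr\{\sum_iX_i<\sum_i\mathrm EX_i+1\}\ge1/13$.*

Call a block good if the total loss of $w_*$ on it is less than $(m/k)\Lambda+1$. The variables $L(y_i,x_i^\top w_*)+1/4$ are nonnegative with mean at most $3/4$, so each block is good with probability at least $1/13$.

The number of good blocks is binomial with mean at least $2k$. By the multiplicative Chernoff bound, it is less than $k$ with probability at most $e^{-k/4}\le\delta$. Any union of $k$ good blocks gives the claim. ∎

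### 4.4 Proof of Lemma 3

We need two more lemmas. The first treats sets of small Rademacher complexity.

**Lemma 4.** *Fix $\mathcal V$, $\mathcal A$, $I$ and $t\ge1$. With probability at least $1-2e^{-t}$, for all $w\in\mathcal V$,*
$$\Delta_I(w)\le\tfrac14H_I(w)+C\big(\mathfrak R_{|I|}(\mathcal V,\mathcal A)+|I|\,\mathbb P(x\notin\mathcal A)+t\big).$$

The second supplies a substitute for the covariance of $x$, which need not exist. Let $\mathcal E$ be a linear subspace of dimension $d\ge1$, and let $\rho>0$. For $v\in\mathcal E$ and $j\ge0$, define
$$U_j(v)=\frac{\|v\|^2}{\rho^2}+\sum_{i\le j}h(x_i^\top v).$$
Let $\pi_j$ be the probability measure on $\mathcal E$ with density proportional to $e^{-U_j}$, and let $s_j(x)^2=\int(x^\top v)^2\,d\pi_j(v)$.

**Lemma 5.** *We always have $\int U_j\,d\pi_j\le d$. For any integer $r\ge1$, with probability at least $1-e^{-t}$, some $0\le j<r$ satisfies $r\,\mathbb P\min(s_j^2,1)\le C(d+t)$.*

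If the minimum defining $c(\mathcal V)$ is attained by its second term, Lemma 3 follows from Lemma 4 with a nearly optimal $\mathcal A$. This includes singletons. It remains to treat $c(\mathcal V)=\dim\mathcal V=d$ with $1\le d<\infty$.

Let $\mathcal E$ be the linear subspace parallel to the affine hull of $\mathcal V$. We may assume that $\mathcal V$ has diameter at most some $\rho<\infty$. Indeed, our constants will not depend on $\rho$, and the failure events for the intersections of $\mathcal V$ with growing balls increase to the failure event for $\mathcal V$.

Split $I$ into parts $I_1,I_2$ whose sizes differ by at most one. We will prove that, with probability at least $1-3e^{-t}$,
$$\Delta_{I_2}(w)\le\tfrac14H_{I_2}(w)+\tfrac14H_{I_1}(w)+C(d+t)\quad\text{for all }w\in\mathcal V.\tag{6}$$
Exchanging the parts and adding the two inequalities gives the lemma.

*Step 1: a convex body of small complexity.* Apply Lemma 5 to the samples in $I_1$, and condition on these samples, assuming that its event holds. Write $U,\pi,s$ for the objects with the smallest admissible index. Then $|I_2|\,\mathbb P\min(s^2,1)\le K$, where $K=C(d+t)$. Set
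$$\mathcal A=\{x:s(x)\le1\},\qquad Q(v)=|I_2|\,\mathbb P\big[\mathbf 1_{\mathcal A}(x)(x^\top v)^2\big].$$
Since $\pi$ has a nondegenerate covariance, the projection of $\mathcal A$ onto $\mathcal E$ is bounded, and $Q$ is a finite quadratic form on $\mathcal E$. Moreover,
$$|I_2|\,\mathbb P(x\notin\mathcal A)\le K,\qquad\int Q\,d\pi\le K.$$

Consider the symmetric convex set
$$\mathcal B=\{v\in\mathcal E:Q(v)\le4K,\ U(v)\le4d\}.$$
Markov's inequality gives $\pi(\mathcal B)\ge1/2$. Since $U\ge0$, it follows that $\operatorname{vol}(\mathcal B)\ge Z/2$, where $Z=\int_{\mathcal E}e^{-U}$.

Let $e_1,\ldots,e_{d'}$ be a $Q$-orthonormal basis of a complement of the kernel of $Q$. Vectors in the kernel almost surely contribute nothing to the Rademacher sum. Since $Q\le16K$ on $2\mathcal B$, the Cauchy–Schwarz inequality gives, for every $u$,
$$\mathfrak R_{|I_2|}(u+2\mathcal B,\mathcal A)\le4\sqrt K\Big(\sum_{a\le d'}\mathrm E\Big[\sum_{i\in I_2}\epsilon_i\mathbf 1_{\mathcal A}(x_i)x_i^\top e_a\Big]^2\Big)^{1/2}\le4\sqrt{Kd}.\tag{7}$$

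*Step 2: covering by translates of this body.* For $l\ge0$, let $r_l=4d\,2^l$ and
$$\mathcal V^{(l)}=\{w\in\mathcal V:H_{I_1}(w)+1\le r_l\}.$$
Because $h$ is even and convex, $U((w-w')/2)\le r_l$ for all $w,w'\in\mathcal V^{(l)}$.

Suppose $u_1,\ldots,u_{N_l}\in\mathcal V^{(l)}$ and the sets $u_a+\mathcal B$ are disjoint. For $v\in\mathcal B$, convexity gives
$$U\Big(\frac{u_a-u_1+v}3\Big)\le\frac23U\Big(\frac{u_a-u_1}2\Big)+\frac13U(v)\le r_l.$$
Convexity and $U(0)=0$ also give $\{U\le r_l\}\subseteq(r_l/d)\{U\le d\}$, while $\operatorname{vol}\{U\le d\}\le e^dZ$. Hence
$$N_l\,Z/2\le3^d\operatorname{vol}\{U\le r_l\}\le(3er_l/d)^dZ.$$
Thus $\log N_l\le Cd(l+1)$. For a maximal family of this kind, the sets $u_a+2\mathcal B$ cover $\mathcal V^{(l)}$.

*Step 3: union bound.* These sets depend only on the samples in $I_1$. For every nonempty $\mathcal V^{(l)}$, apply Lemma 4 on $I_2$ to each covering set, with $t+\log N_l+l+1$ in place of $t$. The total failure probability is at most $2e^{-t}$. Outside the failure event, (7) gives, for all $l$ and all $w\in\mathcal V^{(l)}$,
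$$\Delta_{I_2}(w)\le\tfrac14H_{I_2}(w)+C(d+t)+Cdl.$$
For each $w$, take the smallest possible $l$. If $l\ge1$, then $H_{I_1}(w)\ge d\,2^l$. Since $Cl\le2^l/4+C'$ for an absolute constant $C'$, we obtain (6). ∎

### 4.5 Proof of Lemma 4

Write $\mathfrak R=\mathfrak R_{|I|}(\mathcal V,\mathcal A)$ and $\tilde g_w=\mathbf 1_{\mathcal A}(x)g_w$. By (5), with probability at least $1-e^{-t}$, at most $2|I|\,\mathbb P(x\notin\mathcal A)+t$ of the inputs fall outside $\mathcal A$. On this event, replacing $g_w$ by $\tilde g_w$ changes $\Delta_I(w)$ by at most $2|I|\,\mathbb P(x\notin\mathcal A)+t$.

Let $F_w=\tilde g_w+\tilde g_w^2/4$ and $v_w=|I|\,\mathbb P\tilde g_w^2$. Then $|F_w|\le\frac54|\tilde g_w|\le1$, and for fixed $y$, $F_w$ is a $\frac54$-Lipschitz function of $\mathbf 1_{\mathcal A}(x)x^\top w$. For each $l\ge0$ for which the index set is nonempty, let
$$X_l=\sup_{w\in\mathcal V:\,v_w\le2^l}\ \sum_{i\in I}\big(\mathbb PF_w-F_w(x_i,y_i)\big).$$
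Symmetrization and contraction (Meir and Zhang, 2003, Lemma 5) give $\mathrm EX_l\le\frac52\mathfrak R$.

Talagrand's inequality (Bousquet, 2002) states that such a supremum $X$, over functions with $|F|\le1$ and $|I|\operatorname{Var}F\le v$, satisfies $X\le2\mathrm EX+C(\sqrt{vu}+u)$ with probability at least $1-e^{-u}$. We take $v=2^{l+1}$ and $u=t+l+1$. With probability at least $1-e^{-t}$, for all $l$,
$$X_l\le5\mathfrak R+2^l/16+C(t+l+1)\le2^l/8+C(\mathfrak R+t).$$
For a given $w$, the smallest $l$ with $v_w\le2^l$ satisfies $2^l\le2v_w+1$. Therefore
$$\sum_{i\in I}\big(\mathbb P\tilde g_w-\tilde g_w(x_i,y_i)\big)\le X_l-\frac{v_w}4+\frac14\sum_{i\in I}\tilde g_w(x_i,y_i)^2\le\frac14H_I(w)+C(\mathfrak R+t).\qquad∎$$

### 4.6 Proof of Lemma 5

The function $U_j$ is convex and continuously differentiable, with $U_j(0)=0$. Hence $U_j(v)\le v^\top\nabla U_j(v)$, and integration by parts gives
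$$\int U_j\,d\pi_j\le\int v^\top\nabla U_j\,d\pi_j=d.\tag{8}$$

*A leave-one-out inequality.* Fix $i\le j$. Let $\pi_j^{-i}$ and $s_j^{-i}$ be defined with $x_i$ omitted, and put $s=s_j^{-i}(x_i)$ and $a=\min(s,1)$. We claim that
$$a^2\le C_0\int h(x_i^\top v)\,d\pi_j(v),\qquad C_0=2\cdot108^2.\tag{9}$$

Assume $s>0$. Marginals of log-concave densities are log-concave, and a log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$ (Lovász and Vempala, 2007, Section 5). So under $\pi_j^{-i}$, the variable $x_i^\top v$ has an even density $q\le1/s$ that is non-increasing on $[0,\infty)$.

Chebyshev's inequality gives $\int_{-2s}^{2s}q\ge3/4$, and monotonicity then gives $\int_{-2a}^{2a}q\ge3a/(4s)$. Since $h\le3$ on $[-2a,2a]$, the density of $x_i^\top v$ under $\pi_j$ satisfies
$$\frac{qe^{-h}}{\int qe^{-h}}\le\frac{1/s}{e^{-3}\cdot3a/(4s)}\le\frac{27}a.$$
Thus $|x_i^\top v|\ge a/108$ with $\pi_j$-probability at least $1/2$, which proves (9). Summing (9) and using (8), we obtain, for every sample,
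$$\sum_{i\le j}\min\big(s_j^{-i}(x_i)^2,1\big)\le C_0d.\tag{10}$$

*From leave-one-out to high probability.* Here we follow the scheme of Aden-Ali et al. (2023). Let $J=\{j:r/2<j\le r\}$, so that $|J|\ge r/2$ and $\sum_{j\in J}1/j\le1$. Put
$$\xi_j=\min\big(s_{j-1}(x_j)^2,1\big),\qquad\bar\xi_j=\mathbb P\min(s_{j-1}^2,1).$$

Let $\mathcal G_j$ be the $\sigma$-field of events depending on $x_1,\ldots,x_r$ that are invariant under permutations of $x_1,\ldots,x_j$. The variables $\xi_{j+1},\ldots,\xi_r$ are $\mathcal G_j$-measurable. By exchangeability and (10), $\mathrm E[\xi_j\mid\mathcal G_j]\le C_0d/j$. Conditioning successively, from the smallest $j$ to the largest, and using (4), we get
$$\mathrm E\exp\Big(\sum_{j\in J}\xi_j\Big)\le e^{2C_0d}.$$
On the other hand, $\mathrm E[\xi_j\mid x_1,\ldots,x_{j-1}]=\bar\xi_j$, so (4) also gives
$$\mathrm E\exp\Big(\sum_{j\in J}(\bar\xi_j/2-\xi_j)\Big)\le1.$$
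By the Cauchy–Schwarz inequality, $\mathrm E\exp(\sum_{j\in J}\bar\xi_j/4)\le e^{C_0d}$. Hence, with probability at least $1-e^{-t}$, some $j\in J$ has $\bar\xi_j\le8(C_0d+t)/r$. ∎

**Remark 6.** Let $\ell(z,y)$ be any loss that is $1$-Lipschitz in $z$. Take $L_\alpha(y,z)=\ell(z,y)-\ell(0,y)+h_\alpha(z)$ and, after rescaling, $g_w=\ell(\psi(x^\top w),y)-\ell(0,y)$. Since $|z-\psi(z)|=h(z)/2$, we again have $L\ge-1/4$ and $g_w+h/2\le L$. The rest of the proof is unchanged. Theorem 1 therefore holds for $\ell$ with $\zeta=|x^\top w_*|$.

### 4.7 Proof of Corollary 2

Since $h(z)\le2|z|^p$, we have $\mathrm Eh_\alpha(\zeta)\le2\alpha^{p-1}\sigma^p=2\sigma\eta^{1-1/p}$. The same estimate controls the additional term for $\widehat w$. Also $\eta/\alpha=\sigma\eta^{1-1/p}$, so it remains to bound $\Gamma_\alpha(\mathcal W)$.

In part 1, $\Gamma_\alpha(\mathcal W)\le d$.

In part 2, cover $\mathcal W$ by balls of radius $\varepsilon$. Each ball $\mathcal V$ satisfies
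$$\mathfrak R_n(\mathcal V,\mathcal H)=\varepsilon\,\mathrm E\Big\|\sum_i\epsilon_ix_i\Big\|\le\varepsilon\min\big\{n\mathrm E\|x\|,\sqrt{n\mathrm E\|x\|^2}\big\}.$$

In part 3, take $\mathcal A=\{\|x\|\le M\eta^{-1/p}\}$. Then $\mathbb P(x\notin\mathcal A)\le\eta$ and $\mathrm E[\mathbf 1_{\mathcal A}\|x\|^2]\le M^2\eta^{1-2/p}$. Hence $\alpha\mathfrak R_n(\mathcal W,\mathcal A)\le\sqrt{Dn\eta}\le n\eta$, and $\Gamma_\alpha(\mathcal W)\le2n\eta$. ∎

### 4.8 Proof of Theorem 3

Write $\kappa=\kappa_\nu$. The case $y=0$ almost surely is trivial, so we exclude it. From the definition, $\kappa(au)\le a\kappa(u)$ for $a\ge1$.

Let $\theta_T(s)=\min(s/T,1)$, with $\theta_0(s)=\mathbf 1\{s>0\}$. Put $\Phi(T)=\mathrm E\theta_T(|y|)^2$ and $\Psi(T)=\mathrm Eh_{1/T}(y)$, with $\Psi(0)=2\mathrm E|y|$. On $[0,\infty)$, the function $\Phi$ is continuous and decreases to zero, and $\Psi'=-\Phi$. Thus $T_u=\min\{T\ge0:\Phi(T)\le u\}$ minimizes $\Psi(T)+uT$. Either $T_u=0$ or $\Phi(T_u)=u$, so
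$$\kappa(u)=\Psi(T_u)+T_u\Phi(T_u)=2\,\mathrm E\big[|y|\,\theta_{T_u}(|y|)\big]>0.\tag{11}$$

*Part (a).* Apply (5) with $t=n\eta$ to $\sum_{i>n}\theta_T(|y_i|)^2$. With probability at least $1-2\delta$, this sum is at most $3n\eta$ at $T=T_\eta$, and, if $T_{10\eta}>0$, at least $4n\eta$ at $T=T_{10\eta}$. Then $T_{10\eta}\le\widehat T\le T_\eta$, and
$$\Psi(\widehat T)+\eta\widehat T\le\kappa(10\eta)+\kappa(\eta)\le11\kappa(\eta).$$
If $\widehat T=0$, the excess risk is at most $\mathrm E|y|=\Psi(0)/2$. Otherwise, apply Theorem 1 conditionally on $\widehat T$, with $w_*$ within $\kappa(\eta)$ of the optimal risk. The claim follows from $\zeta\le|y|$ and $\Gamma_\alpha(\mathbb R^d)\le d$.

*Part (b).* We use Assouad's method. By the Bretagnolle–Huber inequality, the two error probabilities of any test between two laws sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2).

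Let $u=\eta/4$, $\theta=\theta_{T_u}$ and $1\le r\le d$. For $\tau\in\{\pm1\}^r$, define $\mathbb P_\tau$ as follows. Draw $s\sim\nu$ and an independent uniform index $j\le r$. With $e_j$ the standard basis vectors, set $x=se_j$ and $y=\epsilon s$, where the sign $\epsilon$ has conditional mean $\tau_j\theta(s)/2$.

Clipping a prediction $f(se_j)$ to $[-s,s]$ cannot increase the risk. After this clipping,
$$R(f)-R\Big(\sum_{j\le r}\tau_je_j\Big)=\frac1{2r}\sum_{j\le r}\mathrm E_s\big[\theta(s)\big(s-\tau_jf(se_j)\big)\big].$$
Estimate $\tau_j$ by the sign of $\mathrm E_s[\theta(s)f(se_j)]$, and let $\omega$ be the fraction of wrong signs. Every term in the sum is nonnegative, and by (11) each wrong sign contributes at least $\kappa(u)/2$. The excess risk is therefore at least $\omega\kappa(u)/4\ge\omega\kappa(\eta)/16$.

For $0\le\beta\le1/2$, signs with means $\beta$ and $-\beta$ have divergence $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$. So flipping one coordinate of $\tau$ changes the law of the sample by a divergence of at most $nu/r$. There are two cases.

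- If $d\ge\log(1/\delta)$, take $r=d$, so that $nu/r\le1/2$. Averaging over $\tau$, we find one with $\mathrm E\omega\ge e^{-1/2}/4>1/8$. Then $\omega\ge1/16$ with probability at least $1/16\ge\delta$.
- Otherwise, take $r=1$, so that $nu\le\frac12\log(1/\delta)$. For some $\tau$, we have $\omega=1$ with probability at least $\sqrt\delta/4\ge\delta$. ∎

### 4.9 Proof of Theorem 4

Let $q=1/(4S_0)$ and $\beta=\frac12\sqrt{S_0/n}$. Let $\mathbb P_\pm$ put mass $1/2$ on $(x,y)=(1,1)$, mass $q(1\pm\beta)$ on $(2S_0,0)$, and the remaining mass on $(0,0)$. For $w\in[0,1]$,
$$R_{\ell_2}(w)\le\tfrac12+\tfrac32S_0\le2S_0,\qquad R(w)=\pm\beta w/2.$$
Projecting $\widehat w$ onto $[0,1]$ does not increase its loss at any of the three points, with or without clipping. After the projection, clipping at $T\ge2S_0$ has no effect. Hence the excess risk is at least $\beta/4$ if $\widehat w\ge1/2$ under $\mathbb P_+$, or if $\widehat w<1/2$ under $\mathbb P_-$.

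Finally,
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\chi^2(\mathbb P_+\|\mathbb P_-)\le4q^2\beta^2\Big(\frac2q+4\Big)\le\frac3{4n}.$$
By the Bretagnolle–Huber inequality, one of the two events has probability at least $e^{-3/4}/4>1/9$. ∎

## 5 Conclusion and Future Work

We have shown that high-probability $\ell_1$-regression in $\mathbb R^d$ needs neither a bounded domain nor any moment of the input. Once the prediction is suitably truncated, the excess risk is controlled by the smaller of the output and the optimal prediction. The resulting rate is minimax optimal for every integrable law of $|y|$, and the same theorem sharpens the covering-number and dimension-free bounds in Hilbert spaces.

We have not optimized the constants. We also leave open whether the number of convex programs in (3) can be reduced from polynomial in $1/\delta$ to polynomial in $\log(1/\delta)$.

## References

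- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
- J.-Y. Audibert, O. Catoni. Robust linear least squares regression. *Ann. Statist.*, 2011.
- D. Bartl, S. Mendelson. Uniform mean estimation via generic chaining. Preprint, 2025.
- P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.
- O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.
- C. Brownlees, E. Joly, G. Lugosi. Empirical risk minimization for heavy-tailed losses. *Ann. Statist.*, 2015.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré*, 2012.
- P. Chen, X. Jin, X. Li, L. Xu. A generalized Catoni's M-estimator under finite $\alpha$-th moment assumption with $\alpha\in(1,2)$. *Electron. J. Statist.*, 2021.
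- G. Chinot, G. Lecué, M. Lerasle. Robust statistical learning with Lipschitz and convex loss functions. *Probab. Theory Related Fields*, 2020.
- J. Duchi, H. Namkoong. Variance-based regularization with convex objectives. *JMLR*, 2019.
- U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 2006.
- G. Lecué, M. Lerasle, T. Mathieu. Robust classification via MOM minimization. *Machine Learning*, 2020.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- Z. Liu. Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis. *ICLR*, 2026.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
- R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
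- S. Minsker. Uniform bounds for robust mean estimators. *Stochastic Process. Appl.*, 2025.
- J. Mourtada, T. Vaškevičius, N. Zhivotovskiy. Distribution-free robust linear regression. *Math. Stat. Learn.*, 2021.
- R. I. Oliveira, L. Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710, 2023.
- P. Rousseeuw. Least median of squares regression. *JASA*, 1984.
- O. Shamir. The sample complexity of learning linear predictors with the squared loss. *JMLR*, 2015.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- L. Wang, C. Zheng, W. Zhou, W.-X. Zhou. A new principle for tuning-free Huber regression. *Statist. Sinica*, 2021.
- L. Xu, F. Yao, Q. Yao, H. Zhang. Non-asymptotic guarantees for robust statistical learning under infinite variance assumption. *JMLR*, 2023.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260, 2026.
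- L. Zhang, Z.-H. Zhou. $\ell_1$-regression with heavy-tailed distributions. arXiv:1805.00616, 2018.
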